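# Degree Bounded Survivable Network Design with Large Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the edge-connectivity SURVIVABLE NETWORK DESIGN problem with degree upper bounds B_v on an n-vertex graph. Lau, Naor, Salavatipour and Singh gave a (2, 2B_v + 3)-approximation algorithm. The best published guarantee, due to Lau and Zhou, is (2, min{B_v + 3r_max, 2B_v + 2}), where r_max is the largest requirement.

We show that, up to polylogarithmic factors, the additive error is governed by the ratio α = r_max / max{1, r_min}, where r_min is the smallest requirement over all pairs of vertices. For every fixed ε > 0 we give a randomized (3 + ε, B_v + O(α log⁵ n))-approximation algorithm. An additive error of Ω(α) is unavoidable relative to the standard linear program. For k-edge-connected spanning subgraphs we keep the cost factor 2, and obtain a randomized (2, B_v + O(log³ n))-approximation algorithm for every k. Both algorithms meet all connectivity requirements exactly. Their degree guarantees improve on the earlier ones once r_min exceeds a polylogarithm of n.

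## 1. Introduction

In the SURVIVABLE NETWORK DESIGN problem with degree constraints, the input is an undirected multigraph G = (V, E), with costs c_e ≥ 0, integer requirements r_uv and integer degree upper bounds B_v. We want a cheapest subgraph that has r_uv edge-disjoint paths between every pair u, v and respects the degree bounds. Parallel edges are listed explicitly, and each edge may be used once.

Deciding feasibility is already NP-hard, so one looks for bicriteria guarantees. An (a, g(B_v))-approximation algorithm meets all connectivity requirements, pays at most a times the optimum, and gives each vertex v degree at most g(B_v).

The published guarantees weaken as the requirements grow. If a k-edge-connected graph of degree about k is wanted, they allow degree about 2k. We show that this loss can be avoided when all requirements are large.

### 1.1. Previous Work

Jain [8] gave a 2-approximation algorithm without degree bounds. Lau, Naor, Salavatipour and Singh [12] introduced iterative relaxation and obtained (2, 2B_v + 3). Louis and Vishnoi [15] lowered the degree bound to 2B_v + 2. Lau and Singh [13] obtained (2, B_v + 6r_max + 3), and showed that the linear program can have additive gap Ω(r_max). The closest result to ours is that of Lau and Zhou [14], shown in Table 1.1.

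Another line of work relaxes connectivity. Following Hershkowitz, Klein and Zenklusen [7], Kumar and Swamy [11] obtain optimal cost and constant additive degree error for k-edge-connected subgraphs. Their output is only guaranteed to be (k − O(1))-edge-connected.

| Requirements | Reference | Cost factor | Degree |
|---|---|---|---|
| arbitrary | [12] | 2 | 2B_v + 3 |
| arbitrary | [14] | 2 | min{B_v + 3r_max, 2B_v + 2} |
| arbitrary | Theorem 1.1 | 3 + ε | B_v + O(α log⁵ n) |
| all equal to k | [14] | 2 | min{B_v + 3k, 2B_v + 2} |
| all equal to k | Theorem 1.2 | 2 | B_v + O(log³ n) |

*Table 1.1. Guarantees with exact connectivity.*

### 1.2. Our Results

Throughout, r_min is the minimum of r_uv over **all** pairs of distinct vertices, and α = r_max / max{1, r_min}. We assume that the standard linear program is feasible, and we compare costs with its optimum. The algorithms always return a solution with the stated guarantees, and they run in expected polynomial time.

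**Theorem 1.1.** *For every fixed ε > 0, the SURVIVABLE NETWORK DESIGN problem with degree upper bounds has a randomized (3 + ε, B_v + O(α log⁵ n))-approximation algorithm.*

Section 3 shows that the linear dependence on α is necessary for this relaxation. For uniform requirements, no increase in the cost factor is needed.

**Theorem 1.2.** *For every k, the k-EDGE-CONNECTED SPANNING SUBGRAPH problem with degree upper bounds has a randomized (2, B_v + O(log³ n))-approximation algorithm. For every fixed ε > 0, it has a randomized (2 + ε, B_v + O(log² n))-approximation algorithm.*

Theorem 1.2 improves the additive error of [14], at the same cost, when k ≫ log³ n. Theorem 1.1 improves it when r_min ≫ log⁵ n, at a higher cost. Unlike [12], we do not treat degree lower bounds or general weakly supermodular requirements.

### 1.3. Techniques and Overview

Iterative relaxation gets stuck when many edges of value at least 1/2 leave the same vertex and cross a long chain of tight cuts. Buying a few of these edges gives the whole chain some slack. The difficulty is that the linear program can spend this slack at once, by lowering other variables.

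We therefore maintain two systems of cut constraints. The first counts the extra edges and enforces the requirements exactly. The second ignores the extra edges and enforces the requirements approximately, which protects the slack. In the second system, the ends of variable edges are moved to a few representatives along a thin spanning tree. It then has few independent tight constraints, and its relative error is about 1/r_min. A counting argument shows that O(log n) rounds suffice.

Several ingredients come from earlier work:

- Orienting a sparse support is due to Goemans [4].
- Fractional tokens come from [3, 16].
- Thin trees are used in [1], and their construction by sampling follows [5, 9].
- Martingale versions of iterative rounding appear in [2].
- The use of fictitious edges is related to the ghost values of [7].
- Theorem 1.2 builds on the bidirection argument of Khuller and Vishkin [10].

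## 2. The Linear Program and Rounding Tools

Let f(T) be the largest requirement of a pair separated by T. The relaxation is

(LP) minimize Σ c_e x_e subject to x(δ(T)) ≥ f(T) for all T ⊆ V, x(δ(v)) ≤ B_v for all v, and 0 ≤ x ≤ 1.

Fix a basic optimal solution x, of cost z. Let F be its set of 1-edges and E₀ its set of fractional edges. Write cx(A) = Σ_{e∈A} c_e x_e, κ = r_min and β = 1/200. Logarithms are to base 2, and C denotes a sufficiently large constant. The guarantees of [12, 14] hold relative to z.

**Lemma 2.1.** *We have |E₀| ≤ 2n. One end of each edge of E₀ can be named its owner, and the other its guest, so that every vertex is the guest of at most two edges.*

*Proof.* The fractional part of x is the unique solution of the cut equations of a laminar family [12, Lemma 2.3]. For U ⊆ V, the columns of the fractional edges inside U are independent. On these columns, the row of a set depends only on its intersection with U. There are at most 2|U| distinct nonempty intersections, so U contains at most 2|U| fractional edges. Now apply Hall's theorem. ∎

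We may assume that n is large, since otherwise Jain's rounding of E₀ has constant additive error. Let E_v be the set of edges owned by v.

**Lemma 2.2.** *Given K ≥ 1 and ε ∈ (0,1], we can partition E_v into dear edges D_v and cheap edges C_v such that*

x(D_v) = O(K log(2/ε)) and Kτ_v ≤ cx(C_v) + ε·cx(E_v),

*where τ_v is the largest cost in C_v, or 0 if C_v is empty.*

*Proof.* Sort E_v by nonincreasing cost. Cut it into batches of x-value in [2K, 2K + 1), except possibly the last. Let t_j be the largest cost in batch j, and let j* = ⌈log(1/ε)⌉ + 2. If there are at most j* batches, make all edges dear. Otherwise there are two cases.

If t_{j+1} ≥ t_j/2 for some j < j*, make the batches from j onward cheap. Batch j alone has fractional cost at least Kt_j.

If not, then t_{j*} ≤ εt₂. Make the batches from j* onward cheap. Batch 1 has fractional cost at least 2Kt₂, which gives the bound. ∎

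Given a linear order of the nodes of a graph, let alt(T) count the consecutive pairs separated by T.

**Lemma 2.3.** *Let κ ≥ C log n. Consider a multigraph on at most n nodes, with edge weights w in [0,1] and all cuts of weight at least κ/2. Let ℓ be a nonnegative function on its edges. We can find an edge set Z carrying at most a 3β fraction of ℓ, and an order of the nodes, such that with probability at least 1 − n⁻¹⁰,*

alt(T) ≤ (θ/κ)·w(δ(T) ∩ Z) *for all T, where* θ = O(log n).

*Proof.* We use Karger's sampling theorem [9]. If edges have independent random weights in [0,1], and every cut has expected weight at least C′ log n, then with probability at least 1 − n⁻¹⁰ all cuts are within a factor 1 ± 1/2 of their expectations.

Put each edge in Z with probability β. Repeat until the bound on ℓ holds and every cut has Z-weight at least βκ/4. By the sampling theorem and Markov's inequality, each trial succeeds with probability at least 1/2.

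Next, keep each e ∈ Z with probability ξw_e, where ξ = 4C′ log n/(βκ), and give the kept edges unit weight. With the required probability, the result is connected and has at most (3/2)ξw(δ(T) ∩ Z) edges in each δ(T). Order the nodes by a preorder traversal of one of its spanning trees. The traversal uses each tree edge at most twice, so alt(T) ≤ 3ξw(δ(T) ∩ Z). ∎

We keep θ ≥ 1 as a parameter below.

**Groups.** Suppose the nodes carry nonnegative loads of total t. Cut the order greedily into intervals, called *groups*, each of which is a single node or has load at most 1/β. Two consecutive groups have load more than 1/β together, so there are at most 2βt + 1 groups. Let φ(a) be the first node in the group of a. A set T splits at most alt(T) groups.

**Jumps.** A *jump* replaces the current point of a polytope by a random vertex whose expectation is the current point. For our polytopes this takes polynomial time, by submodular minimization and the algorithmic Carathéodory theorem [6]. Each jump adds only polynomially many bits to a common denominator. A variable that reaches 0 or 1 is fixed permanently. Variables that are not permanently fixed are *live*. At a vertex, the number of live variables is at most the rank of the tight constraints on those variables.

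**Lemma 2.4.** *Consider nonnegative supermartingales whose sum never exceeds μ, and let t > 0. With probability at least 1 − n⁻¹⁰, only O((μ/t) log n) of them ever reach t.*

*Proof.* By the maximal inequality, after any stopping time the expected number that newly reach t is at most μ/t. This number therefore exceeds 2μ/t with probability at most 1/2. At most μ/t reach t in a single step. Restarting the argument shows that the total exceeds 3jμ/t with probability at most 2⁻ʲ. ∎

**Cells.** For a laminar family 𝓛 of proper subsets of V, we call the members of 𝓛 ∪ {V} *cells*. Let S_v be the smallest cell containing v, and S_uv the smallest containing both u and v. The *children* of a cell are the maximal members of 𝓛 properly inside it.

**Failures.** Certain events below, of total probability O(n⁻⁴), are called *failures*. They include the exceptional events of Lemmas 2.3 and 2.4. In the analysis we stop a run at its first failure. The algorithm itself cuts a run off after polynomial time, checks the output, and restarts if necessary.

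## 3. Arbitrary Connectivity Requirements

Theorem 1.1 follows from the next statement.

**Theorem 3.1.** *For fixed ε ∈ (0,1], we can find a subgraph that meets all requirements, costs at most (3 + 2ε)z, and has degrees at most B_v + O(αθ log⁴ n).*

If κ < Cθ log³ n, this follows from [14]. So assume κ ≥ Cθ log³ n.

We first describe the approximate system. Let u ∈ [0,1]^E, let E′ be a set of variable edges, and suppose the vertices have been grouped. The *deficit* of an edge e is 1 − u_e. Give each e = ab in E′ an *allowance* h_e ∈ [1 − u_e, 1], and replace e by four edges:

- ab, with weight 1 − h_e;
- aφ(a) and bφ(b), each with weight h_e;
- φ(a)φ(b), with weight h_e − (1 − u_e).

All other edges keep weight u_e. Let û(T) be the weight of the cut T in the resulting graph.

**Lemma 3.2.** *Suppose there are g groups. Suppose that in each group with more than one vertex, the allowances sum to at most Λ, counted once per edge end.*

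1. *For all T, u(δ(T)) ≤ û(T) ≤ u(δ(T)) + 2Λ·alt(T). Raising an allowance does not decrease û(T).*
2. *If û ≥ λf for some λ > 0, the tight constraints of this system have rank at most 2g on the variables with 1 − u_e < h_e.*

*Proof.* Let χ indicate separation by T, and put j = χ(a,φ(a)) + χ(b,φ(b)). The edge e contributes

h_e·j + (h_e − 1 + u_e)·(χ(φ(a),φ(b)) − χ(a,b))

to û(T) − u(δ(T)). The last factor has absolute value at most j, which gives part 1.

For part 2, λf is weakly supermodular and û is a cut function with nonnegative weights. By uncrossing [8], a laminar family spans the tight rows on the edges of positive weight. The coefficient of u_e depends only on which representatives lie in T. A laminar family has at most 2g distinct nonempty intersections with the set of g representatives. ∎

The algorithm appears in Figure 3.1. Its parameters are chosen in the following order, each with a sufficiently large constant:

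Λ = Θ(log² n), Δ = Θ(αθΛ log n), J = ⌈4αθ/β⌉, s = Θ(Δ), K = Θ(s log n).

Phase 1 rounds a copy of the dear edges, so that they no longer vary in the approximate system. Phase 2 maintains an exactly feasible vector y ≥ u, with y_e = u_e on live cheap edges. To *buy* an edge e is to fix y_e = 1 and to fix u_e at its present value.

> **Initialization.** Apply Lemma 2.2. Set u ← x and λ ← 1.
>
> **Phase 1.** While the set E′ of live dear edges has more than 1/β members, perform a round:
>
> 1. Apply Lemma 2.3 to u, with ℓ the indicator of E′. Form groups, with load 1 for each end of an edge of E′. Set all allowances to 1.
> 2. Jump, varying only E′ ∖ Z within [0,1], subject to û ≥ λf. Keep u(D_v) unchanged for each v that owns more than 1/β edges of E′.
> 3. Set λ ← λ/(1 + 4Λθ/κ).
>
> Then set the remaining live dear coordinates of u to 0, and subtract 1/(βκ) from λ.
>
> **Phase 2.** Set y ← max{x,u}. The variables are now the fractional coordinates of y. Repeat the following round:
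>
> 1. Buy all live cheap edges of deficit below 1/n. Let M_v be the total deficit of the live edges of C_v, and buy all these edges if M_v < s. Let E′ be the set of remaining live cheap edges, W the set of their owners, and M their total deficit. If E′ is empty, end the phase.
> 2. Apply Lemma 2.3 to u, with ℓ the deficit on E′ and 0 elsewhere. Form groups, loading each end of an edge of E′ with its deficit. Let h_e be the least integer power of 2 that is at least the deficit of e.
> 3. For v ∈ W, sort E′ ∩ C_v by the position of the guest. Cut it greedily into at most J + 1 *blocks*, each of deficit at most 2M_v/J. Buy each of its edges independently with probability s/M_v.
> 4. Jump, with variables in [0,1], subject to:
>    - (a) y(δ(T)) ≥ f(T) for all T;
>    - (b) û ≥ λf, and 1 − u_e ≤ h_e on E′;
>    - (c) each u_e with e ∈ Z ∩ E′ is at least half its value at the start of the round;
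>    - (d) the total deficit is unchanged on Z ∩ E′, on each block, and on the ends of E′ in each group;
>    - (e) for each v, the total y-value of the live edges of D_v is at most the larger of 2 and its present value.
> 5. Buy each dear variable that now has value at least 1/2. Double h_e whenever 1 − u_e = h_e < 1. If anything changed, return to step 4.
> 6. Set λ ← λ/(1 + 4Λθ/κ).
>
> **Finish.** Round the remaining dear edges by [12, Theorem 2.1], using the residual requirements and the present fractional degrees rounded up.

*Fig. 3.1. Algorithm for arbitrary requirements.*

**Lemma 3.3.** *Barring failure, u(δ(T)) ≥ λf(T) for all T after every round. A round of Phase 1 at least halves |E′|. A round of Phase 2 at least halves the total deficit of live cheap edges, and its step 3 buys deficit at most 2s at each owner.*

We first deduce the theorem from this lemma.

*Proof of Theorem 3.1.* There are O(log n) rounds. Each has polynomially many jumps, since an allowance doubles at most log n times. The vector y always satisfies (a), so the output meets all requirements.

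Consider the degree of v. It is the guest of at most two fractional edges. The sum u(C_v) never changes, and the total deficit bought in C_v is at most 2 + s + O(s log n) ≤ K. So at most x(C_v) + K edges of C_v are selected.

Phase 1 selects at most x(D_v) + 1/β edges of D_v. In Phase 2, the live value of D_v cannot grow while it is at least 2, and each purchase lowers it by at least 1/2. Once it is below 2, it stays at most 2. Lemma 2.4, with bought variables subsequently counted as 0, then bounds the further purchases by O(log n). The final rounding adds O(x(D_v) + 1) edges. Thus the degree is at most x(δ(v)) + O(K), as required.

For the cost, Phase 1 pays at most c_e x_e in expectation for each dear edge e. Later jumps preserve expectations, and both the purchases and the final rounding pay at most twice the current fractional cost. So dear edges cost at most 3Σ_v cx(D_v) in expectation. The selected edges of C_v cost at most Σ_{e∈C_v} c_e u_e + Kτ_v. The expectation of this quantity is at most 2cx(C_v) + ε·cx(E_v).

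Counting failed runs as cost zero, the expected cost is at most (3 + ε)z. By Markov's inequality, a run succeeds with cost at most (3 + 2ε)z with probability Ω(ε). ∎

*Proof of Lemma 3.3.* We use induction on the rounds. Over O(log n) rounds we have 1 − λ = O(Λθ log n/κ). Hence λ ≥ 1/2, so Lemma 2.3 applies, and (1 − λ)r_max ≤ Δ. By Lemma 3.2(1), the current point is feasible before every jump.

*The invariant.* We first bound the allowances in a group with more than one vertex. In Phase 1 they sum to at most 1/β. In Phase 2 they initially sum to at most 2/β. The deficits in the group are nonnegative martingales whose sum is constant and at most 1/β. By Lemma 2.4, doublings from t to 2t add O(log n) in total. There are O(log n) values of t, so the sum stays below Λ.

Edges of Z keep at least half their value, so throughout a round

alt(T) ≤ (2θ/κ)·u(δ(T)).  (3.1)

Lemma 3.2 now gives λf(T) ≤ û(T) ≤ (1 + 4Λθ/κ)·u(δ(T)), which proves the invariant. The adjustment at the end of Phase 1 also preserves it, because f(T) ≥ κ on nonempty proper sets.

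*Progress in Phase 1.* Let m = |E′|. At most 3βm variables lie in Z. There are at most βm degree equations and at most 4βm + 1 groups. So at most 12βm + 2 ≤ m/2 variables remain live.

*The sample in Phase 2.* There are at most 2n^{2αθ} sets T with alt(T) ≤ 2αθ. Chernoff's bound and a union bound give the following two properties for every v ∈ W. We count their violation as a failure.

- Step 3 buys deficit at most 2s in C_v.
- If alt(T) ≤ 2αθ and E′ ∩ C_v ∩ δ(T) has initial deficit at least βM_v, then step 3 buys deficit at least βs/2 > Δ in δ(T).

Consider the last vertex reached in the round. Let 𝓛 be a laminar family spanning its tight constraints (a). Call the cells S_v with v ∈ W *hubs*. A live edge of C_v *escapes* if its guest lies outside S_v. Let M′ be the total deficit of all live cheap edges, and M″ that of the escaping ones.

We claim that M″ ≤ 2βM. If S_v = V, no edge of C_v escapes. Otherwise S_v is tight, so u(δ(S_v)) ≤ r_max, and (3.1) gives alt(S_v) ≤ 2αθ. Moreover,

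y(δ(S_v)) − u(δ(S_v)) ≤ (1 − λ)f(S_v) ≤ Δ.

By the second property of the sample, E′ ∩ C_v ∩ δ(S_v) had initial deficit below βM_v. Blocks contained in this cut have kept their deficit. At most alt(S_v) other blocks meet the cut, and their total deficit is at most 2αθ·2M_v/J ≤ βM_v. This proves the claim.

*The token count.* A live edge e = ab has three *slots*: one of value y_e in S_a, one of value y_e in S_b, and one of value −2y_e in S_ab. Subtract from the equation of S ∈ 𝓛 the equations of its children. The resulting equation says that the slot values in S have a prescribed integer sum. So the rank of the tight constraints (a) is at most the number of members of 𝓛 that have a slot.

Give each slot a number of tokens equal to its value modulo 1, taken in (0,1]. Every member of 𝓛 with a slot then has at least one token. A tight constraint (e) for v places at least two tokens of dear edges in S_v. Hence a member of 𝓛 that is not a hub pays for its own equation and for all tight constraints (e) located in it. In the remaining cells, the tokens of dear edges pay for the constraints (e). We count the at most |W| hub equations separately.

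A dear edge has y_e < 1/2, so it supplies exactly one token. Outside the hubs, a cheap edge supplies at most y_e tokens if it does not escape. If it escapes, it supplies at most y_e + (2 − 2y_e). So if there are ν live variables, the tight constraints (a) and (e) have rank at most

|W| + ν − M′ + 2M″.

It remains to count the other constraints. No allowance is tight on a live variable, so (b) has rank at most 8βM + 2. An edge at the bound (c) has deficit at least 1/2, so there are at most 6βM such edges. There are at most (J + 1)|W| + 4βM + 2 equations (d). Since M ≥ s|W|, each of 1, |W| and (J + 1)|W| is at most βM. Comparing the total rank with ν gives

M′ ≤ 24βM + 2M″ ≤ 28βM ≤ M/2. ∎

**Integrality Gap Example.** The following is a scaled form of the example of Lau and Singh [13]. Let k = 2j + 1 and t ≥ 1. Take two vertices a, b and 2t middle vertices. Join each middle vertex to each of a and b by j + 1 parallel edges. Let r_ab = tk and let all other requirements be k, so that α = t. Giving each bundle total value k/2 is feasible for (LP), with all degree bounds equal to tk.

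In an integral solution, a middle vertex carries at most j + 1 of the a–b paths. Since tk = 2tj + t, at least t middle vertices carry j + 1 paths and have degree k + 1. The others have degree at least k. So a or b has degree at least tk + α/2.

**Minimizing the Maximum Degree.** Apply Theorem 1.1 with the smallest common degree bound for which (LP) is feasible. This bound is at least r_max. For r_min ≥ 1, the maximum degree is therefore approximated within a factor 1 + O(log⁵ n / r_min), however large r_max is.

## 4. k-Edge-Connected Subgraphs at Twice the Optimal Cost

Now all requirements equal k. Theorem 1.2 follows from the next statement.

**Theorem 4.1.** *Let ε ∈ [0,1/2] and ε′ = ε + 1/(4n). We can find a k-edge-connected spanning subgraph of cost at most (2 + ε)z, with degrees at most B_v + O(θ log n · log(2/ε′)).*

Set

R = ⌈log(10n)⌉, η = 12θ/(βk), Δ = ⌈2Rηk⌉, K = 2Δ + 1/β, γ = 1/(30 log n).

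Thus Δ = O(θ log n). By [14], we may assume k ≥ CΔ. We may also assume that E₀ is nonempty.

Let e* ∈ E₀ maximize c_e x_e, and choose one of its ends as the root ρ. Remove e* from its owner's set. Then apply Lemma 2.2 with parameters K and ε′.

We work in a digraph. Each edge of F gives two opposite arcs of value 1. There are three kinds of variables, each starting at the corresponding x_e.

- An *arc variable* is the value of one arc. Initially the only one is e*, directed away from ρ.
- A *link* is the common value of the two arcs of a dear edge.
- A *cheap variable* y_e is the value of the *down arc* of a cheap edge, from owner to guest. The opposite *up arc* has *real* value y_e and *nominal* value 1.

For all other arcs, the real and nominal values agree. Let in(T) be the real value entering T, and N(T) the nominal value.

**Splitting.** To *split* a link is to replace it by two arc variables of the same value. We split every link of value at most n⁻⁵ or at least 1/4. If a vertex then owns fewer than 1/(βγ) links, we split all of them. A vertex that still owns links is a *fan*.

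**Retirement.** Every vertex is initially *active*. An active vertex v may *retire* when Σ(1 − y_e), taken over its live cheap variables, is at most Δ + 1/β. Retirement has two effects.

- We select all edges of C_v of positive value. Their down arcs become arc variables. Their up arcs permanently keep their present real value and their nominal value 1.
- The edges of C_v of value 0 become *spares*. If j of their up arcs enter T, they now contribute min{j, Δ} to N(T), instead of j.

The function N is submodular, and N ≥ in.

**Invariants.** We maintain a growing laminar family 𝓛 of subsets of V − ρ. A cell is *active* if it equals S_v for an active vertex v. The *nodes* of a cell S are its children and its remaining vertices, which we call *loose*. Let out_S(T) be the real value going from T to S ∖ T. For parameters p > q ≥ 0, we maintain:

- **(I1)** N(T) ≥ k for all nonempty T ⊆ V − ρ, with equality on 𝓛.
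- **(I2)** p·in(T) − q·out_S(T) ≥ k whenever S is an active cell and T is a nonempty union of its nodes with ρ ∉ T.

We will always have p ≤ 1 + Δ/k. So (I2) implies, for the same sets T,

in(T) ≥ k − Δ.  (4.1)

**Round constraints.** At the start of a round, we set up the following for each active cell S.

An arc is *internal* if it joins two different nodes of S. Let ext(X) be the real value entering the node X from outside S, and let ext⁰(X) be its value at the start of the round. A node is *special* if it contains an active vertex or is a loose fan. An arc is *live* if its real value is given by a live variable at the start of the round.

Ignoring directions, every cut in the graph of internal arcs has real value at least k/2. For S = V this follows from (4.1). For S ≠ V, the value of the cut is

in(T) + in(S ∖ T) − in(S) ≥ k − 2Δ.

Apply Lemma 2.3 to this graph, with ℓ the indicator of the live arcs. Put load 1 on both ends of each live internal arc. Also put load 1 on the head of each live arc that enters a nonspecial loose vertex from outside S. Form groups, and let σ(T) be the number of groups split by T.

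Write w_a for the real value of an arc a, and define

ψ_T(X,Y) = p·[X ⊄ T, Y ⊆ T] − q·[X ⊆ T, Y ⊄ T].

The left side of (I2) is

g(T) = p Σ_{X⊆T} ext(X) + Σ_{internal a=(X,Y)} w_a ψ_T(X,Y).

We approximate it by

ĝ(T) = p Σ_{X⊆T} ext⁰(X) + p Σ_{X nonspecial, φ(X)⊆T} (ext(X) − ext⁰(X))
 + Σ_{internal a=(X,Y), not live} w_a ψ_T(X,Y)
 + Σ_{internal a=(X,Y), live} w_a ψ_T(φ(X),φ(Y)) + 6σ(T)/β.

The *round constraints* are:

- ĝ(T) ≥ k for all sets T in (I2);
- the real values of the arcs of Z are unchanged;
- ext(X) is unchanged for each special node X;
- y(C_v) is unchanged for each active vertex v.

They are expressed through arc values, so they remain meaningful when links are split.

> **Procedure SETTLE.** Jump, with variables in [0,1] and links in [n⁻⁵, 1/4], subject to (I1) and any round constraints in force. Keep the total link value of each fan unchanged. Apply the splitting rule, and repeat until a jump causes no split. Then extend 𝓛 to a maximal laminar family of sets tight in (I1).
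>
> 1. Set 𝓛 ← ∅, p ← 1 + Rη and q ← Rη. Apply the splitting rule.
> 2. Retire every vertex that may retire. If no vertex is active, go to step 4.
> 3. Perform a round: impose the round constraints, run SETTLE, and remove them. Set p ← p + η and q ← q − η. Go to step 2.
> 4. Run SETTLE. Select F, and select every dear edge or e* that has an arc of value 1. Add at most Δ spares of each owner, as described below.

*Fig. 4.1. Algorithm for uniform requirements.*

**Lemma 4.2.** *Barring failure, (I1) always holds, (I2) holds between rounds, and there are at most R rounds. After the last call of SETTLE, every variable is integral.*

*Proof of Theorem 4.1.* We first choose the spares. For each owner v, introduce an auxiliary vertex v′. Redirect the spare up arcs to v′, and add Δ parallel arcs from v′ to v. Under nominal values, minimizing the cut over the positions of the auxiliary vertices gives exactly N(T).

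By (I1) and Menger's theorem, each v ≠ ρ is reached from ρ by k arc-disjoint paths. Select the at most Δ spares of v that these paths use, and replace v′ by their up arcs. Sets containing v still have k entering arcs, and other sets are unaffected. Treat the owners one at a time, and discard the spares of ρ. Arcs entering the same set come from distinct selected edges, so the output is k-edge-connected.

For the degrees, y(C_v) is constant until v retires. Hence at most x(C_v) + K edges of C_v are selected. At most 4x(D_v) links of v are split at a value of at least 1/4, and O(log n) are split because few links remain. With probability at least 1 − 4n⁻⁴, no arc split at a value of at most n⁻⁵ ends at 1; we count the contrary event as a failure. Including guest edges and e*, the degree of v is at most x(δ(v)) + O(K log(2/ε′)).

For the cost, charge c_e to each arc of a dear edge e. The expected charge is 2c_e x_e, while that of e* is only c_{e*}x_{e*}. The selected edges of C_v cost at most their fractional cost at retirement plus Kτ_v. The expectation of this quantity is at most 2cx(C_v) + ε′·cx(E_v).

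Since c_{e*}x_{e*} ≥ cx(E₀)/(2n), the expected cost outside F is at most (2 + ε − 1/(4n))·cx(E₀), counting failed runs as zero. By Markov's inequality, a run succeeds with cost at most (2 + ε)z with probability at least 1/(12n) − O(n⁻⁴). ∎

*Proof of Lemma 4.2.* Initially every nonempty T ⊆ V − ρ has in(T) ≥ k and out_V(T) ≤ in(T). So both invariants hold.

*Retirement preserves the invariants.* Real values do not change, so (I2) is preserved. Let v retire, let S = S_v, and let N′ be the new nominal function. It agrees with N on sets that avoid v. If S ≠ V, at most N(S) − in(S) ≤ Δ spares of v cross S, so N′ also agrees with N on supersets of S. In particular, the members of 𝓛 stay tight.

Suppose N′(T) < k, so that v ∈ T. If S ≠ V, submodularity gives N′(T ∩ S) ≤ N′(T). So we may assume T ⊆ S. If a child Y of S meets T, then N′(T ∩ Y) ≥ k = N′(Y), and hence N′(T ∪ Y) ≤ N′(T). So we may assume that T is a union of nodes of S. Since N′(T) < N(T), the spares of v contribute exactly Δ to N′(T). By (4.1), N′(T) ≥ in(T) + Δ ≥ k, a contradiction.

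*A round preserves the invariants.* Invariant (I1) is imposed directly. For (I2), we claim that |ext(X) − ext⁰(X)| is at most the load of X for every nonspecial node X. For loose vertices this is immediate. For a nonspecial child X, both N(X) and N(X) − in(X) are constant during the round. So ext(X) changes only to offset the live internal arcs entering X, which proves the claim.

Since p, q ≤ 2, moving ends to their representatives changes g(T) by at most 6 per unit of load in the groups split by T. By Lemma 2.3,

g(T) ≤ ĝ(T) ≤ g(T) + 12σ(T)/β ≤ g(T) + η·(in(T) + out_S(T)).

Thus the round starts at a feasible point, and it ends with (I2) true for p + η and q − η.

When 𝓛 grows, each new active cell lies in an old active cell, and its nodes are unions of the old nodes. Shrinking S can only decrease out_S. So (I2) passes to the new cells.

*A potential.* A live arc variable, or the down arc of a live cheap variable, of value y and directed from a to b, has a slot y in S_b and a slot −y in S_ab. A link ab has slots y in S_a and S_b, and a slot −2y in S_ab. As in Section 3, the equations of 𝓛 are equivalent to prescribing an integer sum of slot values in each member of 𝓛. Here no slot value is an integer.

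Call a slot *counted* unless it is the owner's slot of a link. Let m be the number of counted slots in active cells, L the number of links, and W the set of active vertices. Put

Φ = m + γL.

Initially Φ ≤ 10n. Retirement does not increase Φ. There are at most βγL fans.

At the start of a round, consider an active vertex v. By (4.1), the cheap edges of v that leave S_v have Σ(1 − y_e) ≤ Δ. Since v cannot retire, more than 1/β of its live cheap variables have a slot in S_v. Hence |W| ≤ βm.

*The rank of the round constraints.* The function ĝ is submodular. Indeed, σ is a hypergraph cut function, and ψ_T(X,Y) is p − q times a directed cut indicator, plus a modular function. By uncrossing intersecting tight sets, a laminar family spans the tight rows on the live variables. These rows depend only on the representatives, so their rank is at most twice the number of groups.

The total load is at most 4m. So the constraints ĝ ≥ k have total rank at most 16βm + 2|W|. The sets Z contain at most 6βm live arcs. There are |W| equations for the sums y(C_v).

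Finally, there are at most 2|W| + βγL special nodes. Loose active vertices account for |W| of them, and fans for βγL. Each special child can be charged to a maximal active cell inside it, and no cell is charged twice.

If r denotes the rank of the tight round constraints, these bounds give

r + |W| ≤ 28βΦ.  (4.2)

*The token count.* Define a function π on the nonzero residues modulo 1 by

π(t) = 1/2 − γ·log(1/(2 max{t, n⁻⁵})) for 0 < t ≤ 1/2, and π(1 − t) = 1 − π(t).

Then π ≥ 1/3. Give each slot of value t exactly π(t) tokens. A member of 𝓛 that has slots has either two slots with opposite residues or at least three slots. In both cases it has at least one token.

The counted slots of an arc variable or cheap variable carry exactly one token. Those of a link carry

π(y) + 1 − π(2y) = 1 − γ.

Consider the end of SETTLE, with ν live variables, and use primes for the new values of m, L and Φ. By uncrossing, the maximal family 𝓛 spans the tight constraints of (I1). We count separately the equations of active cells, the equations of the cells S_v of fans, and the equations fixing the link totals of fans. All other members of 𝓛 are paid for by counted slots. Therefore

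ν ≤ r + |W| + 2βγL′ + (ν − γL′ − m′/3).

With (4.2), this gives Φ′ ≤ 3(r + |W|) ≤ 84βΦ ≤ Φ/2. A round can start only when Φ ≥ 1/β, so there are at most R rounds.

In step 4 we have r = |W| = 0, so the same count shows that no links remain. Suppose ν > 0 arc variables are live. Every cell that has slots, including V, has at least two, so at most ν cells have slots. The linear forms given by their slot sums add up to zero, so their rank is less than ν. This contradicts the fact that the point is a vertex. ∎

## 5. Concluding Remarks

A recent preprint [17] gives a polynomial-time construction of O(1/k)-thin spanning trees in k-edge-connected multigraphs. Using it in Lemma 2.3 would give θ = O(1), and would save one logarithm in each of Theorems 1.1 and 1.2. None of our stated results depends on it.

We do not know whether the cost factor in Theorem 1.1 can be lowered to 2. We also do not know whether its additive error can be lowered to O(α), which would match the integrality gap example.
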